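# A SHARP COST EXPONENT FOR BUCKETING DEGREE PROFILES IN RANDOM GRAPH MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Degree-profile methods match correlated graphs by comparing local statistics of their vertices. The recent LiDP algorithm accelerates them by screening out unlikely pairs. We determine how much can be saved by *bucketing schemes*, which assign each vertex to buckets by a rule that is fixed in advance and reads only its profile, and then compare vertices that share a bucket. We consider correlated Erdős–Rényi graphs with average degree $\exp((\log\log n)^6)\le d=n^{\alpha+o(1)}$, where $\alpha<1/2$, and noise $c\log d/\log^2n$. We find an explicit exponent $\omega=\omega(c,\alpha)\in(1,2)$ such that every bucketing scheme retaining a constant fraction of the true pairs costs at least $n^{\omega-o(1)}$. An efficient scheme attains this exponent and retains almost all true pairs. The analysis also gives the sharp noise level at which profile distances stop identifying most vertices. For $d=n^{o(1)}$ in this range, that level is $c=\zeta(3/2)^2/(4\pi)$.

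## 1 INTRODUCTION

Graph matching asks for the hidden correspondence between the vertices of two related graphs. For adjacency matrices $A$ and $B$, it is usually written as the quadratic assignment problem $\max_P\langle A,PBP^\top\rangle$ over permutation matrices. Although the problem is hard in general, correlated random graphs can be matched by simple local comparisons. Ding et al. (2021) describe each vertex by the degrees of its neighbors. If the graphs differ in a fraction $\delta\lesssim1/\log^2n$ of their edges, the $n$ smallest distances between these *degree profiles* give the true matching.

That method evaluates $n^2$ distances. LiDP (Anonymous, 2027) tries pairs of similar degree first and, in experiments, evaluates only 3%–5% of them. Its complexity bound, $O(n^2+nd^2)$, remains quadratic. A screen could use the whole profile in place of the degree, so it is natural to ask how far the saving can be pushed.

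We answer this for bucketing schemes, in the density range of the abstract and with known model parameters.

1. **A lower bound for all bucketing schemes.** At noise $\delta=c\log d/\log^2n$, retaining a constant fraction of the true pairs costs at least $n^{\omega-o(1)}$. The buckets may be arbitrary sets of profiles, and deciding membership is free.
2. **A matching construction.** For every $\eta>0$, a scheme of cost $O(n^{\omega+\eta})$ retains almost all true pairs. It runs in that expected time once the profiles are computed. In the noise regime of LiDP's guarantee, $O(n^{1+\eta})$ distance evaluations then suffice to match almost all vertices.
3. **The noise limit of profile distances.** The same analysis locates the value of $c$ beyond which no distance between profiles identifies most vertices. For small constant $c$, a quadratic distance gives exact recovery. This improves the tolerance $1/\log^2n$ by a factor of order $\log d$, which is the largest possible order.

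## 2 RELATED WORK

**Random Graph Matching.** Ding et al. (2021) introduced degree-profile matching, and Ding et al. (2025) extended it to inhomogeneous graphs. Both prove that ranking profile distances succeeds for $\delta\lesssim1/\log^2n$. Seeds and richer statistics tolerate more noise, including constant noise (Mao et al., 2023). Recent tree-based algorithms run in near-quadratic time (Cheng et al., 2026). Our results concern what profiles alone can do. We know of no published lower bound on either the screening cost or the noise limit of profile distances.

**Bucketing and Nearest Neighbors.** Our cost model follows the bucketing codes of Dubiner (2010), who treated data with independent coordinates. Hypercontractivity is a standard source of lower bounds in such models (Andoni et al., 2017). Sharpening such inequalities on a typical set is studied by Liu et al. (2020). The Gaussian decomposition in our scheme is that of relaxed Wyner common information (Gastpar & Sula, 2019), and the product codebook is from Becker et al. (2016). Our main task is to bring these tools to profiles. Their histograms are sparse in the tails and have far more cells than informative directions, while a bucket may depend on every cell.

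**Unordered Samples.** Two matched profiles resemble a *broken sample*. Jiao et al. (2025) determine when dependence in such samples can be detected, using Gaussian likelihood ratios of histograms. Our distance has that form. Thresholding Gaussian likelihood ratios is also used in database alignment (Dai et al., 2019).

## 3 PRELIMINARY

### 3.1 Erdős–Rényi Graph Model

**Definition 1 (Correlated model $\mathcal G(n,q,s)$).** Label the vertices so that the true matching is the identity. The pairs $(A_{ij},B_{ij})$, $i<j$, are independent, have $\mathrm{Bern}(q)$ marginals, and satisfy $\mathbb P(B_{ij}=1\mid A_{ij}=1)=s\ge q$.

Write $\ell=\log n$, $d=nq$ and $\delta=1-s$. The edge correlation is $\bar s=(s-q)/(1-q)$. **Throughout the paper**, $q$ and $s$ are known, $c>0$ is fixed, and

$$\log d\ge(\log\ell)^6,\qquad \frac{\log d}{\ell}\to\alpha\in[0,\tfrac12),\qquad \delta_c:=\frac{c\log d}{\ell^2}. \tag{1}$$

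Resampling each vertex pair of $B$ from $\mathrm{Bern}(q)$ with probability $p$ multiplies $\bar s$ by $1-p$. Hence noise can always be increased artificially.

### 3.2 Degree Profiles

The *out-degree* of a neighbor $j$ of $i$ is the number of neighbors of $j$ outside $N_A(i)\cup\{i\}$. The profile $X_i$ is the multiset of these out-degrees, and its size is the degree $a_i$. Define $Y_k$ in the same way in $B$.

Given $N_A(i)$, the entries of $X_i$ are independent $\mathrm{Bin}(n-1-a_i,q)$ variables. Standardize them, and let $\bar\mu_i$ be their empirical law minus the standardized binomial law. This is the centered profile used by Ding et al. (2021) and by LiDP. We do not treat the full-degree variant of Ding et al. (2025).

### 3.3 Bucketing Schemes

**Definition 2.** A *bucketing scheme* is a finite family $(S_m,T_m)_m$ of pairs of sets of profiles, possibly random but independent of the graphs. It *evaluates* $(i,k)$ if $X_i\in S_m$ and $Y_k\in T_m$ for some $m$. Its *recall* is the probability that $(1,1)$ is evaluated. Its *cost* is

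$$\mathbb E\sum_m\big(n_m^A+n_m^B+n_m^An_m^B\big),\qquad n^A_m=\#\{i:X_i\in S_m\},\quad n^B_m=\#\{k:Y_k\in T_m\}.$$

The cost counts placements and comparisons. Screening by a fixed window on the degree difference is a bucketing scheme, as is any data-independent locality-sensitive hashing of profiles. Adaptive choices, such as LiDP's skipping of covered rows and columns, are outside the definition.

## 4 THE LIMITS OF SELECTIVE COMPUTATION

### 4.1 A Lower Bound for Bucketing

Two matched profiles behave like Gaussian vectors whose coordinates have different correlations. These correlations are distributed as $\ell$ times the measure $\nu$ on $(0,1)$ given by

$$\nu(F)=\frac1{\pi\sqrt{2c}}\int_{-1}^1\int_{\mathbb R}F\big(e^{-\xi^2-c\alpha^2y^2/2}\big)\,d\xi\,dy. \tag{2}$$

For $0\le t<1$, with $x$ the integration variable and $\log_+=\max(\log,0)$, put

$$I_-(t)=\nu\Big(\tfrac12\log_+\frac{1-t}{1-x}\Big),\qquad I_+(t)=\nu\Big(\tfrac12\log_+\frac{1+x}{1+t}\Big).$$

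Both functions are finite, continuous and nonincreasing, and both vanish as $t\to1$. Define

$$t_*=\min\{t:I_-(t)\le1\},\qquad \omega=2-I_-(t_*)+I_+(t_*),\qquad \kappa=\nu\Big(\tfrac12\log\frac1{1-x^2}\Big). \tag{3}$$

Since $0<I_+(t_*)<I_-(t_*)\le1$, we have $1<\omega<2$.

**Theorem 1 (Cost of bucketing).** *Assume (1) and $\delta\ge\delta_c$. For every $\eta>0$, every bucketing scheme of cost at most $n^{\omega-\eta}$ has recall $o(1)$.*

The proof first shows that noise erases the fine detail of a profile, leaving polylogarithmically many counts. It then bounds the law of those counts by a Gaussian density and applies hypercontractivity after a change of measure.

### 4.2 An Optimal Scheme

**Theorem 2 (Attaining the exponent).** *Assume (1) and $\delta=\delta_c$. For every $\eta>0$ there is a bucketing scheme with recall $1-o(1)$ and cost $O(n^{\omega+\eta})$. Given adjacency lists, its evaluated pairs can be listed in $\widetilde O(nd^2)+O(n^{\omega+\eta})$ expected arithmetic operations.*

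The scheme forms a normalized histogram of each profile and keeps the directions whose correlation exceeds roughly $t_*$. It compares these with random Gaussian codewords.

### 4.3 From Screening to Recovery

**Theorem 3 (Noise limit of profile distances).** *Assume (1).*

*(a) Let $\kappa<1$ and $\delta\ge\delta_c$. For every real function $D$, the $n$ smallest entries of $(D(X_i,Y_k))_{i,k}$, with ties broken lexicographically, contain $o(n)$ true pairs in expectation.*

*For $\delta=\delta_c$ there is an explicit $D$, computable in polylogarithmic time from precomputed histograms, for which the following hold with probability $1-o(1)$.*

*(b) If $\kappa>1$, thresholding $D$ on the pairs from Theorem 2 correctly matches $n-o(n)$ vertices.*

*(c) If $\kappa>3+2\sqrt2$, an explicit threshold on $D$ separates all true pairs from all false pairs.*

LiDP's selective-computation guarantee recovers the truth when the $n$ smallest distances form the true matching. By (a) and (c), the largest noise at which some profile distance has this property is $\Theta(\log d/\log^2n)$.

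**Corollary 1.** *Assume (1) and $\delta=o(\log d/\log^2n)$. For every $\eta>0$, an expected $O(n^{1+\eta})$ distance evaluations suffice to match $n-o(n)$ vertices with probability $1-o(1)$.*

*Proof.* As $c\to0$, we have $\kappa\to\infty$ and $t_*\to1$ with $I_-(t_*)=1$. Comparing derivatives of the integrands gives $I_+(t)\le\frac{1-t}{1+t}I_-(t)$, so $\omega\to1$. Increase the noise to $\delta_c$ for a small $c$ and apply Theorems 2 and 3(b). □

Some restriction on the algorithm is necessary in Theorem 1. In case (c), one can scan a single row to find a true pair, and then test $N_A(i)\times N_B(k)$ for each true pair $(i,k)$ found. The intersection graph is connected with high probability, so this finds all true pairs with $O(nd^2)$ evaluations. For $d=n^{o(1)}$, following edges is therefore polynomially cheaper in case (c) than every bucketing scheme of constant recall.

## 5 THE EXPONENT AT SUBPOLYNOMIAL DEGREE

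Let $\alpha=0$ and $c_*=\zeta(3/2)^2/(4\pi)\approx0.543$. Expanding the logarithms gives $\kappa=\sqrt{c_*/c}$ and $I_-(0)=\sqrt2\,\kappa$. Thus $t_*=0$ exactly when $c\ge2c_*$.

For $t=e^{-b^2}$ with $b\to0$, we have $I_-(t)\sim2\sqrt2\,b/(\pi\sqrt c)$ and $I_+(t)/I_-(t)\sim b^2/6$. These formulas give the first and last rows below.

| Noise constant | Optimal exponent $\omega$ |
|---|---|
| $c\to0$ | $1+\pi^2c/48+o(c)$ |
| $c=c_*$, the threshold in Theorem 3(a,b) | about $1.13$ (numerical) |
| $c\ge2c_*$ | $2-\sqrt{c_*/c}$ |

## 6 CONCLUSION

Under (1), bucketing by degree profiles saves a polynomial factor over the full distance matrix, and (3) gives the best exponent. Data-dependent buckets and polylogarithmic degrees are not covered. For exact recovery by the $n$ smallest distances, the sharp constant remains open between $\kappa=1$ and $\kappa=3+2\sqrt2$.

## A CONVENTIONS AND AUXILIARY LEMMAS

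Unless stated otherwise, $\delta=\delta_c$. A quantity is *negligible* if it is $O(\ell^{-C})$ for every $C$, and *large* if its reciprocal is negligible. We write $\varepsilon$ for negligible quantities, uniform over the indices involved. An event is *overwhelming* if it fails with probability $O(n^{-C})$ for every $C$.

Set $\Omega=\exp((\log d)^{1/5})$ and $R=\sqrt{2\log(d/\Omega)}$. By (1), $\Omega$ is large and

$$\ell^{-2}\le\delta=O(1/\ell),\qquad R/\sqrt\delta\sim\sqrt{2/c}\,\ell,\qquad \delta R^2\to2c\alpha^2. \tag{4}$$

We use three known results.

**(T1) Local limit theorem.** Consider a sum of independent Bernoulli variables with large variance. Within polylogarithmically many standard deviations of its mean, its point probabilities are $1+\varepsilon$ times the corresponding normal density.

**(T2) Gaussian coupling** (Zaitsev, 1987, with Strassen's theorem). A sum of independent centered vectors in $\mathbb R^K$, each of norm at most $b$, can be coupled with a centered Gaussian of the same covariance so that their distance exceeds a given $z$ with probability at most $CK^{5/2}\exp(-z/(CK^{5/2}b))$. For polylogarithmic $K$ and negligible $b$, the distance is thus negligible with overwhelming probability.

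**(T3) Hypercontractivity** (Nelson, 1973). Suppose the Gaussian pairs $(U_k,V_k)$ are independent, with correlations in $[0,t]$. Then $\mathbb Ef(U)g(V)\le(\mathbb Ef(U)\,\mathbb Eg(V))^{1/(1+t)}$ for all $[0,1]$-valued $f,g$.

Let $\phi$ be the standard normal density and $\phi_\tau$ the bivariate one with correlation $\tau$. The Mehler kernel is

$$k_\tau(x,y)=\frac{\phi_\tau(x,y)}{\sqrt{\phi(x)\phi(y)}}=\frac{\exp\big(-\frac{1+\tau}{8(1-\tau)}(x-y)^2-\frac{1-\tau}{8(1+\tau)}(x+y)^2\big)}{\sqrt{2\pi(1-\tau^2)}}.$$

It is positive semidefinite and satisfies $\int k_\tau(x,y)k_{\tau'}(y,z)\,dy=k_{\tau\tau'}(x,z)$.

**Lemma 1.** *Let $1-\tau\sim b\delta$ with $b\in\{1,2\}$, and let $\ell^{-O(1)}\le h\le\sqrt{\delta/\log d}$. Let $\mathcal X=h\mathbb Z\cap[-R,R]$, with or without the point $0$, and let $H=(hk_\tau(x,y))_{x,y\in\mathcal X}$. Then $\operatorname{Tr}H^m/\ell\to\nu(x^{bm})$ for fixed $m\ge1$, and $\operatorname{Tr}H^m=O(\ell/\sqrt m)$ for $m\le2\ell$.*

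*Proof.* The trace is a sum over closed paths. First let the intermediate points range over all of $h\mathbb Z$. Each intermediate sum is a lattice sum of a Gaussian function of variance at least $\delta/C$. By Poisson summation, it equals the integral up to a factor $1+O(e^{-\delta/(Ch^2)})=1+\varepsilon$. The enlarged sum is therefore

$$(1+\varepsilon)\sum_{x\in\mathcal X}hk_{\tau^m}(x,x)\le CR\big(1+(m\delta)^{-1/2}\big)=O(\ell/\sqrt m).$$

For fixed $m$, it is asymptotic to $(4\pi bm\delta)^{-1/2}\int_{-R}^Re^{-bm\delta x^2/4}dx$. By (4), this is asymptotic to $\ell\,\nu(x^{bm})$.

It remains to remove the added paths. Such a path either has a step longer than $L\sqrt\delta$ or starts within $mL\sqrt\delta$ of $\{0,\pm R\}$. Since $k_\tau(x,y)\le C\delta^{-1/2}e^{-(x-y)^2/(C\delta)}$, these paths contribute $O_m(\ell e^{-L^2/(2C)}+L)$. Let $L\to\infty$ slowly. □

Call a polylogarithmic list of numbers $\rho_k\in[0,1-\ell^{-O(1)}]$ *admissible* if the sums $s_m=\sum_k\rho_k^{2m}$ satisfy $s_m/\ell\to\nu(x^{2m})$ for fixed $m\ge1$, and $s_m=O(\ell/\sqrt m)$ for $m\le\ell$.

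**Lemma 2.** *For an admissible list, $\ell^{-1}\sum_kF(\rho_k)\to\nu(F)$ whenever $F$ is piecewise continuous and $|F(x)|\le C\log\frac1{1-x^2}$.*

*Proof.* For $m>\ell$, monotonicity gives $s_m=O(\sqrt\ell)$. Beyond a polylogarithmic index, the terms $s_m$ sum to $o(1)$. Hence

$$\sum_{m>m_0}s_m/m=O\big(\ell/\sqrt{m_0}+\sqrt\ell\log\ell\big).$$

Give $\rho_k$ the mass $\ell^{-1}\log\frac1{1-\rho_k^2}$. The moment of order $2j$ of the resulting measure is $\ell^{-1}\sum_ms_{m+j}/m$. By the tail bound, it converges to the corresponding moment of $\log\frac1{1-x^2}\,\nu(dx)$. So the measures converge weakly on $[0,1]$. The limit has no atoms, and the claim follows. □

**Lemma 3.** *Take at most $n$ independent variables with laws $p_j$ on $\mathcal X\cup\{\circ\}$, where $K=|\mathcal X|$ is polylogarithmic. Let $Z$ be their count vector on $\mathcal X$, with mean $\mu$ and covariance $\Sigma$. Put $\Gamma_{xy}=\sum_jp_j(x)p_j(y)$. Suppose the pairs with $\Gamma_{xy}\ge\Gamma_*$ connect $\mathcal X\cup\{\circ\}$, where $\Gamma_*$ is large. If $(z-\mu)^\top\Sigma^{-1}(z-\mu)$ is at most polylogarithmic, then $\mathbb P(Z=z)$ is at most $1+o(1)$ times the $N(\mu,\Sigma)$ density at $z$.*

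*Proof.* With $\theta_\circ=0$, connectivity and Cauchy–Schwarz give

$$\theta^\top\Sigma\theta=\tfrac12\sum_{x,y}\Gamma_{xy}(\theta_x-\theta_y)^2\ge\Gamma_*\|\theta\|_\infty^2/K. \tag{5}$$

Thus $\theta=\Sigma^{-1}(z-\mu)$ is negligible. An exponential tilt along the segment from $0$ to $\theta$ changes each $\Gamma_{xy}$ by a factor $1+\varepsilon$. By (5), the same holds for the covariance as a quadratic form. Taylor's formula for the log moment generating function then gives

$$\mathbb P(Z=z)=e^{-\theta^\top\Sigma\theta/2+o(1)}\,\mathbb P_\theta(Z=z).$$

At $u\in[-\pi,\pi]^K$, with $u_\circ=0$, the tilted characteristic function has modulus at most

$$\exp\Big(-\tfrac{1-\varepsilon}2\sum_{x,y}\Gamma_{xy}\big(1-\cos(u_x-u_y)\big)\Big).$$

For $\|u\|_\infty\le1/(K\ell)$, this is at most $\exp(-(1-o(1/K))u^\top\Sigma u/2)$. Otherwise, some connecting pair has circular distance at least $1/(K^2\ell)$. The modulus is then at most $\exp(-\Gamma_*\ell^{-O(1)})$, which is $o(\det(2\pi\Sigma)^{-1/2})$ because $\det\Sigma\le n^K$. Fourier inversion yields $\mathbb P_\theta(Z=z)\le(1+o(1))\det(2\pi\Sigma)^{-1/2}$. □

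## B PROOF OF THE LOWER BOUNDS

Put $J(t)=\frac{1-t}{1+t}I_-(t)-I_+(t)$, so that $J(0)=\kappa$. Either $t_*=0$ or $I_-(t_*)=1$, and in both cases

$$\omega=\frac2{1+t_*}-J(t_*). \tag{6}$$

### B.1 How Much One Bucket Can Capture

**Proposition 1.** *Fix $t\in[0,1)$, $\eta>0$ and a vertex $i$, and write $X=X_i$. On an enlarged probability space there is an event $\mathcal A$ of probability $1-o(1)$ such that, for all sets $S$ of profiles and all $[0,1]$-valued $g$,*

$$\mathbb E\big[\mathbf 1_{\mathcal A}\mathbf 1_{X\in S}\,g(B)\big]\le n^{J(t)+\eta}\big(\mathbb P(X\in S)\,\mathbb Eg(B)\big)^{1/(1+t)}. \tag{7}$$

*For $t=0$, every $\Phi\ge0$ also satisfies*

$$\mathbb E[\mathbf 1_{\mathcal A}\Phi(X,B)]\le n^{\kappa+\eta}\,\mathbb E\Phi(X',B), \tag{8}$$

*where $X'$ is a copy of $X$ independent of $B$.*

*Proof.* **Step 1: Condition on the degree.** Call $a$ typical if $|a-d|\le\ell\sqrt d$ and $\mathbb P(a_i=a)\ge1/(\ell^2\sqrt d)$. The degree $a_i$ is typical with probability $1-o(1)$.

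Given $B$, the degree is a Bernoulli sum of variance at least $\delta d/3$. Its point probabilities are therefore $O((\delta d)^{-1/2})$. For typical $a$, Bayes' rule gives

$$\mathbb P(B\in\cdot\mid a_i=a)\le C\ell^3\,\mathbb P(B\in\cdot). \tag{9}$$

Until the last paragraph of the proof, condition on a typical $a$. All estimates are uniform in $a$.

**Step 2: Remove the fine detail.** Let $G=(B,N_A(i))$, $n'=n-1-a$ and $q'=q\delta/(1-q)$. For $j\in N_A(i)$, let $y_j$ count the $B$-neighbors of $j$ outside $N_A(i)\cup\{i\}$. Given $N_A(i)$, the $y_j$ are independent $\mathrm{Bin}(n',q)$ variables. Given $G$, the entries $x_j$ of $X$ are independent, with laws $\mathrm{Bin}(y_j,s)*\mathrm{Bin}(n'-y_j,q')$.

Set $\gamma=(\log d)^{-1/10}$ and $m_0=\lfloor\gamma n\rfloor$. When $y_j\le2d$, split $x_j=x_j'+x_j''$ into independent Bernoulli sums with $x_j''\sim\mathrm{Bin}(m_0,q')$. The variance $\sigma^2\sim\gamma\delta d$ of $x_j''$ is at most that of $x_j'$.

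Let $w=\lfloor\sigma/\sqrt{5\log d}\rfloor$, and let $x_0$ be an integer nearest to $\bar sn'q+(n'-m_0)q'$. Write $f_1,f_2$ for the conditional laws of $x_j',x_j''$, and put $f^w=wf_1\mathbf 1_{x_0+w\mathbb Z}$. Then

$$\widehat{f^w}(\theta)=\sum_{k=0}^{w-1}e^{-2\pi\mathrm ikx_0/w}\,\widehat f_1(\theta+2\pi k/w).$$

On $[-\pi,\pi]$, both $|\widehat f_1(\theta)|$ and $|\widehat f_2(\theta)|$ are at most $e^{-2\sigma^2\theta^2/\pi^2}$. This is at most $d^{-10}$ when $|\theta|\ge\pi/w$. For $k\ne0$, one of $\theta$ and $\theta+2\pi k/w$ has circular distance at least $\pi/w$ from $0$. Hence $f^w$ has mass $1+O(d^{-9})$ and

$$\|f^w*f_2-f_1*f_2\|_\infty\le d^{-9}.$$

Since $f_1*f_2$ has mass $1-O(e^{-d/C})$ on $[0,3d]$, the $L^1$ distance is $O(d^{-8})$.

Given $G$, draw the $\tilde x_j$ independently from the normalized measures $f^w$. If $y_j>2d$, let $\tilde x_j$ be a fixed negative lattice point. Add fresh $\mathrm{Bin}(m_0,q')$ variables to the $\tilde x_j$ to obtain a multiset $\tilde X$. Then $(\tilde X,G)$ and $(X,G)$ are at total variation distance $o(1)$.

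**Step 3: Compute the covariances.** Put

$$V_1=n'qs\delta+(n'(1-q)-m_0)q'(1-q'),\qquad V_0=\bar s^2n'q(1-q)+V_1,\qquad \tau=1-V_1/V_0.$$

Then $1-\tau\sim2\delta$. Rescale the lattice by $x\mapsto(x-x_0)/\sqrt{V_0}$. It becomes $h\mathbb Z$ with $h\sim\sqrt{\gamma\delta/(5\log d)}$.

Let $\mathcal X=(h\mathbb Z\cap[-R,R])\setminus\{0\}$, of size $K=O(\ell^{1.55})$. Let $Z$ count the $\tilde x_j$ at the points of $\mathcal X$, and let $E$ record the counts outside $[-R,R]$. As $a$ is fixed, $(Z,E)$ determines the multiset of the $\tilde x_j$.

Let $p_j$ be the law of $\tilde x_j$ given $G$, and let $\Gamma_{xy}=\sum_jp_j(x)p_j(y)$. Except with probability $e^{-\ell^2/C}$, we have $|y_j-n'q|\le\ell\sqrt d$. In that range $x_j'$ has mean $\bar sy_j+(n'-m_0)q'$ and variance $(1+\varepsilon)V_1$. Apply (T1) to $y_j$ and to $x_j'$, and sum over $y_j$. For $x,y\in\mathcal X\cup\{0\}$ this gives

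$$\lambda_x:=\sum_j\mathbb Ep_j(x)=(1+\varepsilon)ah\phi(x),\qquad \mathbb E\Gamma_{xy}=\sqrt{\lambda_x\lambda_y}\,\big(hk_\tau(x,y)+\varepsilon\big). \tag{10}$$

Each of these $\lambda_x$ is at least $\Omega h/C$, and hence large.

The first estimate also holds for $|x|\le\ell$, and Bernstein's inequality bounds the tail beyond that. The expected number of points outside $[-R,R]$ is thus $o(\Omega)$. The expected number beyond $\pm\sqrt{2\log d}$ is $o(1)$. Only $O(\log\Omega/\sqrt{\gamma\delta})$ lattice sites lie in between. So with probability $1-o(1)$, $E$ belongs to a fixed set $\mathcal E$ with

$$\log|\mathcal E|=O\big(\log^2\Omega/\sqrt{\gamma\delta}\big)=O\big(\ell(\log d)^{-1/20}\big)=o(\ell). \tag{11}$$

Let $\mu$ and $\Sigma$ be the mean and covariance of $Z$ given $G$. Put $\bar\Sigma=\mathbb E\Sigma$ and $\Lambda=\operatorname{diag}(\lambda_x)_{x\in\mathcal X}$, and merge all sites outside $\mathcal X$ into $\circ$.

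Neighboring sites in $[-R,R]$ have $hk_\tau\asymp h/\sqrt\delta\gg1/\ell$. Every edge on the lattice path from $x$ to $0$ therefore has $\mathbb E\Gamma\ge\lambda_x/\ell$. The identity in (5) and Cauchy–Schwarz give $\bar\Sigma\succeq\Lambda/(K^2\ell)$.

Each $\mu_x$ and $\Gamma_{xy}$ is a sum of independent $[0,1]$-valued variables. By Chebyshev's inequality, with probability $1-o(1)$ they all lie within $\varepsilon\lambda_x$ and $\varepsilon\sqrt{\lambda_x\lambda_y}$ of their respective means. On this event, Lemma 3 applies given $G$, and

$$(1-\varepsilon)\bar\Sigma\preceq\Sigma\preceq(1+\varepsilon)\bar\Sigma.$$

The covariance of $Z$ without conditioning on $G$ is $\Sigma_0=\Lambda-\lambda\lambda^\top/a\succeq\bar\Sigma$. Choose a matrix $Q$ with

$$Q\Sigma_0Q^\top=I,\qquad Q\bar\Sigma Q^\top=\operatorname{diag}(1-\rho_k^2),\qquad\rho_k\ge0.$$

Then $\|Q\|$ is negligible and $1-\rho_k^2\ge1/(K^2\ell)$. Since $\Lambda-\Sigma_0$ has rank one, the $\rho_k^2$ interlace the eigenvalues of $I-\Lambda^{-1/2}\bar\Sigma\Lambda^{-1/2}$. By (10), this matrix is negligibly far from the matrix $H$ of Lemma 1 with $b=2$. Hence $\sum_k\rho_k^{2m}=\operatorname{Tr}H^m+O(1)$ for $m\le\ell$, and $(\rho_k)$ is admissible.

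**Step 4: Compare with a Gaussian density.** Let $U=Q(Z+\Delta-\lambda)$, where $\Delta$ is independent and uniform on $(-\frac12,\frac12)^K$. The vector $U$ determines $Z$.

The vector $Q(\mu-\lambda)$ is a sum of independent negligible vectors and has covariance $\operatorname{diag}(\rho_k^2)$. By (T2), it is negligibly far from $(\rho_kV_k)_k$ with probability $1-o(1)$, for a standard Gaussian vector $V$. We generate $V$ from $G$ and fresh randomness.

The form $(Z-\mu)^\top\Sigma^{-1}(Z-\mu)$ has conditional mean $K$, so it is at most $K\ell$ with probability $1-o(1)$. In that range, negligible changes in the mean, covariance and argument change the Gaussian log density by $o(1)$. Write $\phi_\rho=\prod_k\phi_{\rho_k}$. Lemma 3 shows that, with probability $1-o(1)$,

$$\text{the density of $U$ given $(G,V)$, evaluated at $U$, is at most }2\phi_\rho(U,V)/\phi(V). \tag{12}$$

Consequently, events of probability $o(1)$ under $\phi_\rho$ have probability $o(1)$ for $(U,V)$.

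Let $p(u,e)$ be the density of $(U,E)$. With probability $1-o(1)$,

$$E\in\mathcal E\qquad\text{and}\qquad p(U,E)\ge\frac{\phi(U)}{\ell|\mathcal E|}. \tag{13}$$

Indeed, the points with $e\in\mathcal E$ that violate the inequality have total mass at most $1/\ell$.

**Step 5: Change the measure.** Fix a small $\eta'\in(0,1-t)$ and put $\beta=1/(1+t)$. Define a centered Gaussian density $\psi(u,v)$ with independent coordinate pairs as follows.

- If $\rho_k\le t$, use variances $1$ and correlation $\rho_k$.
- If $t<\rho_k\le1-\eta'$, use variances $v_k=(1-\rho_k)/(1-t)$ and correlation $t$.
- If $\rho_k>1-\eta'$, use variances $1$ and correlation $0$.

Let $\psi_1$ be either marginal of $\psi$. Put $D_2=\mathrm{KL}(\phi_\rho\|\psi)$ and $D_1=\mathrm{KL}(\phi\|\psi_1)$. A coordinate of the first kind contributes $0$ to $D_2-2\beta D_1$, and one of the third kind contributes $\frac12\log\frac1{1-\rho_k^2}$. One of the second kind contributes

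$$\log v_k+\tfrac12\log\frac{1-t^2}{1-\rho_k^2}+\frac{1-t\rho_k}{v_k(1-t^2)}-1-\beta\Big(\log v_k+\frac1{v_k}-1\Big)=\frac{1-t}{2(1+t)}\log\frac{1-t}{1-\rho_k}-\tfrac12\log\frac{1+\rho_k}{1+t}.$$

By Lemma 2, $D_2-2\beta D_1\le(J(t)+\eta/2)\ell$ if $\eta'$ is small enough and $n$ is large.

Under $\phi_\rho$, each coordinate contributes variance $O_{\eta'}(1)$ to the log ratios below. Since $K=O(\ell^{1.55})$, Chebyshev's inequality and (12) give, with probability $1-o(1)$,

$$\log\frac{\phi_\rho}\psi(U,V)\le D_2+\ell^{0.9},\qquad \log\frac\phi{\psi_1}(U)\ge D_1-\ell^{0.9},\qquad\log\frac\phi{\psi_1}(V)\ge D_1-\ell^{0.9}. \tag{14}$$

Let $S_0$ be the set of profiles that are at most twice as likely for $\tilde X$ as for $X$. By Step 2, we can couple so that $X=\tilde X\in S_0$ with probability $1-o(1)$. Let $\mathcal A$ require this, typicality of $a$, and (12)–(14).

Let $f(u,e)=\mathbb P(\tilde X\in S\cap S_0\mid U=u,E=e)$, set to zero where (13) or the middle condition of (14) fails. Let $\bar g(v)=\mathbb E[g(B)\mid V=v]$, set to zero where the last condition of (14) fails.

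Given $(U,E)$, the multiset $\tilde X$ is independent of $(G,V)$. Also, the conditional density of $(U,E)$ is at most that of $U$. Therefore

$$\begin{aligned}\mathbb E[\mathbf 1_{\mathcal A}\mathbf 1_{X\in S}\,g(B)\mid a]&\le e^{D_2+o(\ell)}\sum_{e\in\mathcal E}\iint f(u,e)\bar g(v)\psi(u,v)\,du\,dv\\&\le e^{D_2+o(\ell)}\sum_{e\in\mathcal E}\Big(\int f(\cdot,e)\psi_1\int\bar g\,\psi_1\Big)^\beta\\&\le e^{D_2-2\beta D_1+o(\ell)}\big(\mathbb P(X\in S\mid a)\,\mathbb E[g(B)\mid a]\big)^\beta.\end{aligned}$$

The second line uses (T3). The third uses (11), (13), (14) and the definition of $S_0$.

Apply (9) and average over $a$ by Jensen's inequality. This proves (7). When $t=0$, we have $\psi=\psi_1\otimes\psi_1$. On $\mathcal A$, (12)–(14) then bound the density of $(U,E)$ given $(G,V)$ by $e^{D_2-2D_1+o(\ell)}p(U,E)$. Integrating $\Phi$ and applying (9) proves (8). □

### B.2 False Pairs Must Be Paid For

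Call a profile of size $a$ *regular* if $a\le2d$ and all its entries are within $\ell\sqrt d$ of $(n-1-a)q$. A profile is regular with overwhelming probability.

**Lemma 4.** *For any $s$, any $i\ne k$ and all regular $x,y$, uniformly,*

$$\mathbb P(X_i=x,Y_k=y)\ge(1-o(1))\,\mathbb P(X_i=x)\,\mathbb P(Y_k=y).$$

*Proof.* Choose neighborhoods $N,N'$ of the right sizes with $N\cup\{i\}$ and $N'\cup\{k\}$ disjoint. These are a $1-O(d^2/n)$ fraction of all choices. Assign the entries of $x$ to $N$ and those of $y$ to $N'$. Let $\mathcal B_1$ and $\mathcal B_2$ be the events that these neighborhoods and out-degrees occur in $A$ and in $B$.

The two events share only the vertex pairs in $\Pi=(N\cup\{i\})\times(N'\cup\{k\})$. Hence

$$\mathbb P(\mathcal B_1\cap\mathcal B_2)=\mathbb P(\mathcal B_1)\mathbb P(\mathcal B_2)\,\mathbb E[f_1(A_\Pi)f_2(B_\Pi)],$$

where $f_1$ is the density of $A_\Pi$ given $\mathcal B_1$ relative to its unconditional law, and $f_2$ is defined likewise.

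Given $\mathcal B_1$, row $i$ of $A_\Pi$ is zero, which has unconditional probability $1-O(dq)$. The other rows are independent. Each consists of $O(d)$ draws without replacement from $n'=n-1-|N|$ bits, of which $x_j$ are ones.

Drawing with replacement changes each row by $O(d/n)$ in total variation (Diaconis & Freedman, 1980). Changing the success probability from $x_j/n'$ to $q$ costs $O(\ell^2/n)$ in relative entropy per entry. Since $\ell^2d^2/n\to0$, we get $f_1\to1$ in $L^1$, and likewise $f_2\to1$. Both are nonnegative, so $\mathbb E[f_1f_2]\ge1-o(1)$.

By symmetry, $\mathbb P(\mathcal B_1)$ and $\mathbb P(\mathcal B_2)$ do not depend on the choices made. Summing over the choices proves the lemma. □

### B.3 Proofs of Theorems 1 and 3(a)

For $\delta\ge\delta_c$, generate $B$ by resampling a graph $B^\circ$ of noise $\delta_c$. We apply Proposition 1 to $(A,B^\circ)$.

*Proof of Theorem 1.* Condition on the scheme, and delete irregular profiles from all its sets. This loses $o(1)$ recall and does not raise the cost. Put $p_m=\mathbb P(X_1\in S_m)$ and $p_m'=\mathbb P(Y_1\in T_m)$.

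Apply (7) with $t=t_*$, slack $\eta/2$ and $g(B^\circ)=\mathbb P(Y_1\in T_m\mid B^\circ)$. With $\beta=1/(1+t_*)\in[\frac12,1]$, identity (6) gives

$$\text{recall}\le o(1)+n^{-\omega+\eta/2}\sum_m(n^2p_mp_m')^\beta\le o(1)+n^{-\omega+\eta/2}\sum_m\big(np_m+np_m'+n^2p_mp_m'\big).$$

By Lemma 4, the last sum is at most twice the cost. The $o(1)$ term does not depend on the scheme, so we may average over its randomness. □

*Proof of Theorem 3(a).* Let $\mathcal L(x,B)$ consist of the $\lceil\ell\rceil$ columns $k$ with smallest $D(x,Y_k)$, with ties broken by index. Apply (8) with $\eta<1-\kappa$ and $\Phi(x,B^\circ)=\mathbb P(i\in\mathcal L(x,B)\mid B^\circ)$. The law of $X'$ does not depend on $i$, so

$$\sum_i\mathbb P\big(i\in\mathcal L(X_i,B)\big)\le o(n)+n^{\kappa+\eta}\lceil\ell\rceil=o(n).$$

Any other true pair among the $n$ smallest entries lies in a row holding more than $\ell$ of them. There are at most $n/\ell$ such rows. □

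## C PROOF OF THE UPPER BOUNDS

### C.1 Gaussian Features

Now take $h=\ell^{-6}$ and $\mathcal X=h\mathbb Z\cap[-R,R]$. Let $\pi_x$ be the standard normal measure of $J_x=[x-h/2,x+h/2)$. Each $d\pi_x$ is large. Define

$$F_x(i)=\frac{a_i\bar\mu_i(J_x)+(a_i-d)\pi_x}{\sqrt{d\pi_x}},\qquad M_{xy}=\frac s{\sqrt{\pi_x\pi_y}}\iint_{J_x\times J_y}\phi_{\bar s},$$

and define $F'(k)$ from $Y_k$ in the same way.

The matrix $M/s$ is a compression of the Mehler operator, so $0\preceq M\preceq sI$. On each cell, the densities vary by a factor $1+O(hR/\delta)=1+o(\delta)$. Thus $M_{xy}=(1+o(\delta))s\,hk_{\bar s}(x,y)$. By Lemma 1 with $b=1$, the eigenvalues $\rho_k$ of $M$ are admissible.

**Lemma 5.** *For each $(i,k)$, the pair $(F(i),F'(k))$ can be coupled with a centered Gaussian pair $(U,V)$ so that their distance is negligible with overwhelming probability. Both $U$ and $V$ are standard. Their cross-covariance is $M$ if $i=k$, and zero otherwise.*

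*Proof.* Condition on all entries of $A$ and $B$ at $i$ and $k$. Put $N=N_A(i)\setminus\{k\}$ and $N'=N_B(k)\setminus\{i\}$, and let $W$ be the complement of $N\cup N'\cup\{i,k\}$. With overwhelming probability, $|N|,|N'|\le2d$. If $i\ne k$, we may also assume $|\sum_{j\in N}(A_{jk}-q)|\le\ell\sqrt d$ and the analogous bound in $B$.

For each $j\in N\cup N'$, standardize its numbers of $A$-neighbors and $B$-neighbors in $W$. By (T2), couple them to a pair $(g_j,g_j')$ of density $\phi_{\bar s}$, independently over $j$. Draw fresh such pairs for $j\in W$. All these Gaussian pairs are independent of the conditioning.

For $j\in N$, the out-degree exceeds the count in $W$ by at most $\ell$ with overwhelming probability, because $dq\to0$. The standardized out-degree $\hat x_j$ is then negligibly far from $g_j$. So the indicators of $\hat x_j\in J_x$ and $g_j\in J_x$ differ with probability at most $\varepsilon\pi_x$.

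Let $b_x$ be the binomial centering in $\bar\mu_i(J_x)$, and consider

$$\sum_{j\in N}\big[(\mathbf 1_{\hat x_j\in J_x}-b_x)-(\mathbf 1_{g_j\in J_x}-\pi_x)\big].$$

Its terms use disjoint sets of vertex pairs, so they are conditionally independent. Its variance is at most $\varepsilon d\pi_x$.

Its mean is zero if $k\in N_A(i)\cup\{i\}$. Otherwise the mean is $\sum_{j\in N}(A_{jk}-q)$ times a difference of two binomial point probabilities, and hence is $O(\ell)$. By Bernstein's inequality, the sum has absolute value at most $\varepsilon\sqrt{d\pi_x}$ with overwhelming probability.

The same argument applies in $B$. Up to a negligible error, $(F(i),F'(k))$ therefore equals

$$\sum_{j\ne i,k}\left(\frac{A_{ij}\mathbf 1_{g_j\in J_x}-q\pi_x}{\sqrt{d\pi_x}},\ \frac{B_{kj}\mathbf 1_{g_j'\in J_y}-q\pi_y}{\sqrt{d\pi_y}}\right)_{x,y\in\mathcal X}.$$

Without the conditioning, these summands are independent, centered and negligible. Their total covariance is within $O(q)$ of the stated one in operator norm. Apply (T2), and correct the covariance using $\|C_1^{1/2}-C_2^{1/2}\|\le\|C_1-C_2\|^{1/2}$. □

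From now on we work in an eigenbasis of $M$. Every statistic below is a quadratic polynomial with polylogarithmic coefficients, evaluated at vectors whose norms are polylogarithmic with overwhelming probability. Replacing the features by $(U,V)$ thus changes it by at most $1$ with overwhelming probability.

### C.2 Proof of Theorem 2

Fix $t\in(t_*,1)$, a small $\eta'>0$ and an integer $L$. Write $I_\pm=I_\pm(t)$, so that $I_+\le I_-\le1$.

Keep the $O(\ell)$ coordinates with $\rho_k>t$, and put $v_k=(1-\rho_k)/(1-t)$. For a true pair we can write

$$U_k=\sqrt{1-v_k}\,\Xi_k+\sqrt{v_k}\,\xi_k,\qquad V_k=\sqrt{1-v_k}\,\Xi_k+\sqrt{v_k}\,\xi_k'.$$

Here $\Xi_k$ is standard normal, and $(\xi_k,\xi_k')$ is an independent standard pair with correlation $t$. The mutual informations are

$$I(\Xi_k;U_k)=\tfrac12\log\frac1{v_k},\qquad I(\Xi_k;U_k,V_k)=\tfrac12\log\frac1{v_k}+\tfrac12\log\frac{1+\rho_k}{1+t}.$$

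Sort the coordinates by $\rho_k$ and deal them cyclically into $L$ groups. Both quantities are increasing in $\rho_k$ and are $O(\log\ell)$. By Lemma 2, their sums over a group are $(I_-+o(1))\ell/L$ and $(I_-+I_++o(1))\ell/L$.

Within a group, let $\iota(\cdot\,;\cdot)$ denote the logarithm of a joint density divided by the product of its two marginals. Each coordinate contributes variance at most $1$ to $\iota(\Xi;U)$, $\iota(\Xi;V)$ and $\iota(\Xi;U,V)$. These variables are therefore within $o(\ell)$ of their means with probability $1-o(1)$.

**The scheme.** For each group, draw $\lceil n^{(I_-+I_++\eta')/L}\rceil$ independent standard Gaussian codewords. A vertex with feature vector $F$ *accepts* a codeword $z$ if $\iota(z;F)\ge(I_--\eta')\ell/L$. A bucket is a choice of one codeword from each group. It contains the vertices that accept all $L$ of them.

**Recall.** Fix a group. Call $z$ suitable for $(U,V)$ if $\iota(z;U)$ and $\iota(z;V)$ exceed the acceptance threshold by at least $1$, and

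$$\iota(z;U,V)\le(I_-+I_++\eta'/2)\ell/L.$$

With probability $1-o(1)$ over $(U,V)$, the vector $\Xi$ is suitable with conditional probability at least $1/2$. By a change of measure, an independent codeword is then suitable with probability at least $\frac12n^{-(I_-+I_++\eta'/2)/L}$. So every group contains a suitable codeword with probability $1-o(1)$, and the true pair shares a bucket.

**Cost.** For fixed $z$ and standard $U$, we have $\mathbb Ee^{\iota(z;U)}=1$. By Markov's inequality and Lemma 5, a vertex lies in a given bucket with probability $O(n^{-I_-+\eta'})$. A false pair does so with probability $O(n^{-2I_-+2\eta'})$.

Comparisons of true pairs are no more numerous than placements. There are $O(n^{I_-+I_++\eta'})$ buckets, so the cost is

$$O\big(n^{1+I_++2\eta'}+n^{2-I_-+I_++3\eta'}\big)=O\big(n^{2-I_-+I_++3\eta'}\big).$$

**Time.** The profiles and features take $\widetilde O(nd^2)$ expected operations. Scanning the codebooks takes $\widetilde O(n^{1+(2+\eta')/L})$. Listing accepted tuples, sorting them by bucket and listing the pairs take a polylogarithmic multiple of the cost. Choose $t$ close to $t_*$, $\eta'$ small and $L$ large. □

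### C.3 Proof of Theorem 3(b) and (c)

Define

$$\iota(u,v)=\log\frac{\prod_k\phi_{\rho_k}(u_k,v_k)}{\phi(u)\phi(v)},\qquad D(X_i,Y_k)=-\iota(F(i),F'(k)).$$

By Lemma 2, $I_0:=-\frac12\sum_k\log(1-\rho_k^2)=(\kappa+o(1))\ell$.

For a true Gaussian pair, $\iota$ has the law of $I_0+\frac12\sum_k\rho_k(\xi_k^2-\xi_k'^2)$, where the $\xi_k,\xi_k'$ are now independent standard normals. For $0<\theta<1$, convexity gives

$$\mathbb Ee^{-\theta\iota}=e^{-\theta I_0}\prod_k(1-\theta^2\rho_k^2)^{-1/2}\le e^{-\theta(1-\theta)I_0}.$$

This expectation also equals $\mathbb Ee^{(1-\theta)\iota}$ for an independent pair.

Accept a pair when $\iota\ge(1-2\theta)I_0$. By Markov's inequality and Lemma 5,

$$\mathbb P(\text{a given true pair is rejected})\le n^{-\theta^2\kappa+o(1)},\qquad \mathbb P(\text{a given false pair is accepted})\le n^{-(1-\theta)^2\kappa+o(1)}.$$

If $\kappa>1$, choose $\theta$ with $(1-\theta)^2\kappa>1$. With probability $1-o(1)$, the evaluated and accepted pairs include $n-o(n)$ true pairs and $o(n)$ false ones. Delete every pair that shares a vertex with another. Each false pair removes at most two true pairs, which proves (b).

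If $\kappa>(1+\sqrt2)^2$, choose $\theta$ with $\theta^2\kappa>1$ and $(1-\theta)^2\kappa>2$. A union bound over all pairs proves (c). □
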